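\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{Sharp Wasserstein Rates for Generative Learning\\ via Schr\"odinger Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang et al.\ (2021) showed that a two-stage Schr\"odinger bridge sampler is consistent in the 2-Wasserstein distance for smooth targets, without giving a rate. We determine the worst-case rate and remove the smoothness assumptions. With a clipped drift, $N$ uniform Euler--Maruyama steps of the denoising stage, started at noise level $\sigma$, have squared error $O(\sigma^2d^2\log N/N)$ for every probability measure on $\R^d$. The constant is universal and there is no early stopping. On a quadratic grid the error is $O(\sigma^2d^2/N)$. We construct targets that attain both bounds, in $N$ and in $d$ simultaneously. For the full algorithm, with estimated density ratio, estimated scores and Monte Carlo drift, we obtain an explicit bound that requires only bounded support. After truncation of the data, the algorithm is consistent for every target with a finite second moment.
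\end{abstract}

\section{Introduction}

A generative model turns a simple random input into a sample from a distribution known only through data. Schr\"odinger bridges do this with a stochastic differential equation (SDE) that reaches its target in finite time. Wang, Jiao, Xu, Wang and Yang \cite{W21} concatenate two bridges. The first runs from a point to a Gaussian smoothing of the target, and the second removes the noise. Their main theorem states that the Euler--Maruyama discretization with learned drifts converges to the target in the 2-Wasserstein distance $\W_2$. It assumes a smooth density that is bounded below on a bounded support, and Lipschitz drifts.

These assumptions exclude targets with atoms and targets on low-dimensional sets, whose drift is singular at the terminal time. The theorem also leaves open how many steps are needed. Later work gives fast Wasserstein rates under regularity or convexity conditions, and total variation rates for general targets after early stopping (Section~\ref{related}). To our knowledge, the worst-case Wasserstein error of the Euler--Maruyama sampler has not been determined.

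Our contributions are the following.
\begin{itemize}
\item We bound the squared error of the second stage by $C\sigma^2d^2\log N/N$ on the uniform grid of \cite{W21}, and by $C\sigma^2d^2/N$ on a quadratic grid. There is no assumption on the target, not even on its moments (Theorem~\ref{upper}).
\item We prove matching lower bounds as $N\to\infty$ in every dimension. Neither the factor $d^2$ nor the logarithm can be reduced (Theorem~\ref{lower}).
\item We replace the consistency theorem of \cite{W21} by a bound that is explicit in the step numbers, the Monte Carlo size and the estimation errors. Of its assumptions on the target, only bounded support remains (Theorem~\ref{full}). For consistency, a second moment suffices (Corollary~\ref{cor}).
\end{itemize}
We add three safeguards to the algorithm of \cite{W21}, described in Section~\ref{algo}.

The main idea is to attach to the Euler particle a \emph{label} drawn from the posterior law of the clean sample. The initial label has exactly the target law, and the particle ends near its final label. With $k$ steps left, one step changes the averaged posterior by only $O(k^{-2})$, so the label rarely has to move. When it moves, it moves by about the current noise level. On the uniform grid, every dyadic range of noise levels then contributes the same amount, which explains the logarithm.

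\section{Background}

Let $\mu$ be the target and $\varphi_v$ the density of $N(0,vI)$. Put $p_v=\mu*\varphi_v$ and $s_v=\nabla\log p_v$. Fix $\sigma,\tau>0$, and let $f=p_{\sigma^2}/\varphi_\tau$ and $f_t=f*\varphi_{\tau(1-t)}$. The first bridge is
\begin{equation}\label{sde1}
\mathrm dZ_t=\tau\nabla\log f_t(Z_t)\dd t+\sqrt\tau\dd W_t,\qquad Z_0=0.
\end{equation}
Its law has density $f(Z_1)$ with respect to that of $\sqrt\tau W$. Thus $Z_t$ has density $\varphi_{\tau t}f_t$, and $Z_1\sim p_{\sigma^2}$ \cite[Theorem 3]{W21}.

We index the second bridge by the remaining variance $v$, which decreases from $\sigma^2$ to $0$. This bridge is $Y_v=X+B_v$, where $X\sim\mu$ and $B$ is an independent Brownian motion. In its own filtration it solves
\begin{equation}\label{sde2}
\mathrm dY_v=s_v(Y_v)\,|\mathrm dv|+\mathrm dW.
\end{equation}
Given the path down to level $v$, the law of $X$ is the posterior $\pi_{v,Y_v}$, where $\pi_{v,y}(\mathrm dx)\propto\varphi_v(y-x)\mu(\mathrm dx)$. Write
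\[
\xi=\frac{X-\E[X\mid Y_v]}{\sqrt v},\qquad \Gamma=\Gamma_v=\E[\xi\xi^\top\mid Y_v].
\]
We use standard facts from stochastic localization \cite{Eld,Ben,Con}. The posterior is a martingale, with $\mathrm d\pi(x)=\pi(x)\,\xi(x)\cdot\mathrm dW/\sqrt v$. So is $s_v(Y_v)=-\E[B_v\mid Y_v]/v$, with differential $v^{-1}(\Gamma-I)\dd W$. Since $\E|s_V(Y_V)|^2\le d/V$, It\^o's isometry gives
\begin{equation}\label{fisher}
\int_V^\infty \E\|\Gamma_v-I\|^2\,\frac{\mathrm dv}{v^2}\le\frac dV .
\end{equation}
Here $\|\cdot\|$ is the Frobenius norm, with inner product $A:B$. We write $\|\cdot\|_p$ for $L^p$ norms and $\Pi_r$ for projection onto the centered ball of radius $r$.

\section{Convergence Rates for the Schr\"odinger Bridge Sampler}

\subsection{Estimation errors}

Let $\beta\in\{1,2\}$ and $N=N_2$. The second stage uses the grid
\[
v_k=\sigma^2(k/N)^\beta,\qquad h_k=v_k-v_{k-1}.
\]
The grid of \cite{W21} is $\beta=1$. Put $r_N=\log N/N$ if $\beta=1$, and $r_N=1/N$ if $\beta=2$.

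Let $\hat f>0$ and $\hat s_v$ be any measurable estimates of $f$ and $s_v$, such as networks trained by logistic regression and denoising score matching. Define
\[
\delta_f=\|\hat f-f\|_{L^1(\varphi_\tau)},\qquad
\varepsilon_k=\|\hat s_{v_k}-s_{v_k}\|_{L^2(p_{v_k})},\qquad
\mathcal E=\sum_{j=1}^N h_j\min\Big\{1,\Big(\sum_{k\ge j}h_k\varepsilon_k^2\Big)^{1/2}\Big\}.
\]
The terms with $v_j\le v$ contribute at most $v$ to $\mathcal E$. Hence $\mathcal E\to0$ as soon as the score error above each fixed noise level tends to zero.

\subsection{The algorithm}\label{algo}

Choose integers $N_1,N_2\ge3$ and $N_3\ge1$, and a clipping parameter $\omega\in[1,\log N_2]$. Set
\[
\lambda=32(d+\omega),\qquad K=(2R+\sigma\sqrt\lambda)/\sigma^2,\qquad
\hat g(z)=\Pi_K\big(\hat s_{\sigma^2}(z)+z/\tau\big),
\]
where $R$ bounds the norm of the data. All the $G$'s below are independent standard Gaussian vectors.

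\paragraph{Stage 1.} Start at $z_0=0$. For $k=0,\dots,N_1-1$, put $t_k=k/N_1$ and $\tilde z_i=z_k+\sqrt{\tau(1-t_k)}\,G_{k,i}$, and set
\[
b_k=\frac{\sum_{i=1}^{N_3}\hat f(\tilde z_i)\hat g(\tilde z_i)}{\sum_{i=1}^{N_3}\hat f(\tilde z_i)},\qquad
z_{k+1}=z_k+\frac{\tau}{N_1}b_k+\sqrt{\frac\tau{N_1}}\,G_k'.
\]

\paragraph{Stage 2.} Start at $\hat y_N=z_{N_1}$. For $k=N,\dots,1$, set
\begin{equation}\label{euler}
\hat y_{k-1}=\hat y_k+h_k\,\Pi_{\sqrt{\lambda/v_k}}\big(\hat s_{v_k}(\hat y_k)\big)+\sqrt{h_k}\,G_k.
\end{equation}
Return $\Pi_R\hat y_0$.

\medskip
For $\beta=1$ this differs from Algorithm 1 of \cite{W21} in three ways. The numerator and denominator of $b_k$ share their samples, the drifts are clipped, and the output is projected. None of these needs an extra network evaluation. Some safeguard is necessary, because small $L^2$ score error alone does not control the moments of an Euler scheme \cite{Zhou}.

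\subsection{Upper and lower bounds}

Throughout, $\W_2$ is the usual infimum over couplings, which can be finite for measures without moments.

\begin{thm}\label{upper}
Let $\mu$ be any probability measure on $\R^d$, and run \eqref{euler} from $\hat y_N\sim p_{\sigma^2}$. Then, for a universal constant $C$,
\[
\W_2^2(\Law(\hat y_0),\mu)\le C\big(\sigma^2d^2r_N+\sigma^2e^{-\omega}+(d+\omega)\mathcal E\big).
\]
\end{thm}

With exact scores and $\omega=\log N$, the bound is $C\sigma^2d^2r_N$. This order is exact.

\begin{thm}\label{lower}
There is a universal $c>0$ with the following property. For every $d$, $\sigma$ and $\beta$ there is a compactly supported $\mu$ for which \eqref{euler}, with exact scores, $\omega=\log N$ and $\hat y_N\sim p_{\sigma^2}$, satisfies
\[
\liminf_{N\to\infty}\ \frac{\W_2^2(\Law(\hat y_0),\mu)}{r_N}\ge c\,\sigma^2d^2 .
\]
For $\beta=1$, $\mu$ can be taken in the centered ball of any given radius $R$, and the bound then also holds for $\Pi_R\hat y_0$.
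\end{thm}

We now turn to the full algorithm.

\begin{thm}\label{full}
Let $\tau>\sigma^2$, and let $\mu$ be any probability measure on the centered ball of radius $R$. Then
\[
\W_2^2(\Law(\Pi_R\hat y_0),\mu)\le C\Big(\frac{\log N_1}{N_1}+r_{N_2}+\frac{\omega}{N_3}+e^{-\omega}+\varepsilon_{N_2}+\omega(\delta_f+\mathcal E)\Big),
\]
where $C$ depends only on $d,R,\sigma,\tau$.
\end{thm}

Suppose that $\delta_f$, $\varepsilon_{N_2}$ and $\mathcal E$ tend to zero in probability as the sample size $n$ and $N_1,N_2,N_3$ grow. Letting $\omega\to\infty$ slowly enough, and using $\W_2\le2R$, gives $\E\W_2\to0$. This is the conclusion of \cite[Theorem 6]{W21}, with no density and no condition on the drifts. With exact drift ingredients, $N_1=N_2=N_3=N$ and $\omega=\log N$, the squared error is $O(\log N/N)$.

Since Theorem~\ref{full} is uniform in the target, it also applies to empirical measures. Let $\mu_n$ be the empirical law of $\Pi_RX_1,\dots,\Pi_RX_n$, with $X_i\sim\mu$ independent. Consider the training losses of \cite{W21} with the Gaussian noise averaged out:
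\[
\E\log(1+e^{-r(x+\sigma G)})+\E\log(1+e^{r(\sqrt\tau G)}),\qquad
\mathcal L_k=\E\big|\hat s_{v_k}(x+\sqrt{v_k}G)+G/\sqrt{v_k}\big|^2,
\]
where $x\sim\mu_n$. The \emph{excess} of a loss is its value minus its infimum over measurable functions. Put $\bar f=(\tau/\sigma^2)^{d/2}e^{R^2/(2(\tau-\sigma^2))}$.

\begin{cor}\label{cor}
Let $\tau>\sigma^2$, $N_1=N_2=N_3=N$ and $\omega=\log N$. Suppose that the logistic loss of $\hat r$, the loss $\mathcal L_N$ and the loss $\sum_kh_k\mathcal L_k$ each have excess at most $N^{-2}$. Take $\hat f=\min\{e^{\hat r},\bar f\}$. Then
\[
\E\,\W_2^2(\Law(\Pi_R\hat y_0\mid\text{data}),\mu)\le C\Big(\frac{\log N}N+\kappa_n\Big)+3\int(|x|-R)_+^2\,\mu(\mathrm dx),
\]
where $C=C(d,R,\sigma,\tau)$ and $\kappa_n$ is $n^{-1/2}$, $n^{-1/2}\log(1+n)$ or $n^{-2/d}$ for $d<4$, $d=4$ or $d>4$. If $n,N\to\infty$ and $R\to\infty$ slowly enough, the algorithm is therefore consistent for every $\mu$ with a finite second moment.
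\end{cor}

Sufficiently large ReLU networks meet the hypothesis, by density in $L^p$ \cite{Hor}. We do not bound their size. The term $\kappa_n$ is the rate of the empirical measure itself. Sharper estimation bounds for smooth targets can be inserted directly into Theorem~\ref{full}.

\section{Related Work}\label{related}

For Schr\"odinger bridge generators, Jiao et al.\ \cite{Jiao} give end-to-end rates for smooth targets using early stopping. Sun \cite{Sun} analyzes an empirical-drift sampler up to the terminal time under a Lipschitz density ratio. The bound there on the squared distance to the original target is of order $\sqrt h$ in the step size $h$. For the bridge \eqref{sde1}, Kaneko and Nakano \cite{KN} control total variation by Fisher information. Wang and Zhang \cite{WZ} prove a total variation rate $O(dh|\log h|+d/M)$ with $M$ Monte Carlo samples. Our estimate for stage 1 has the same orders up to a logarithm, and adds only the treatment of estimated $f$ and score. Our main contribution concerns stage 2.

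Stage 2 is a reverse diffusion. Wasserstein rates as fast as order $1/N$ are known for such samplers under regularity or convexity conditions, or with constants depending on an early stopping time \cite{AVD,BB,Koi}. Theorem~\ref{lower} shows that they do not extend to all compactly supported targets.

For general targets, relative entropy bounds are proved in \cite{Ben,Con}, and we use their martingale estimate of the discretization error. The closest upper bound is that of Li and Yan \cite{LY}. They obtain total variation error $O(d\log^3N/N)$ from a slightly smoothed target, on an essentially geometric schedule. After projection, this gives $\W_2^2=O(R^2d\log^3N/N)$ for targets of radius $R$. Theorem~\ref{upper} has no radius and covers the uniform grid down to zero noise. In the usual normalization $R^2\asymp\sigma^2d$, its quadratic-grid bound removes all three logarithms, and Theorem~\ref{lower} shows that nothing more can be removed. Samplers with rejection steps and adaptive step sizes need fewer score evaluations \cite{CCDR,Settle}. Our lower bound concerns Euler--Maruyama and does not apply to them.

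Several tools are borrowed. The expansion behind Theorem~\ref{lower} is of Talay--Tubaro type \cite{TT}. Random codes with a narrow critical window were used for query lower bounds by Xun and Price \cite{XP}; see also \cite{Settle}. Here we compute the bias that they cause with exact scores, and repeat it across scales. We also use soft covering \cite{Cuff} and maximal agreement couplings \cite{Vol}. Passing through the empirical measure, as in Corollary~\ref{cor}, is also the approach of \cite{CBB}.

\section{Conclusion}

The worst-case squared Wasserstein error of the denoising bridge has order $\sigma^2d^2\log N/N$ on the uniform grid and $\sigma^2d^2/N$ on the quadratic grid. The two-stage sampler converges at an explicit rate for every target with bounded support. Two limitations remain. The lower bound is asymptotic in $N$ for each $d$. Also, the constant in Theorem~\ref{full} involves $\bar f$ through the importance sampling in stage 1, so it can be exponential in $d$.

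\appendix
\section{Proofs}

The symbol $\lesssim$ hides universal constants unless stated otherwise, and $\lesssim_d$ allows dependence on $d$. \emph{Replicas} are conditionally independent draws from $\pi_{v,Y_v}$. For each replica $x$, the vector $(x-Y_v)/\sqrt v$ is standard Gaussian. We put
\[
a_k=h_k/v_k\in[1/k,2/k],\qquad \gamma_k=d+\E\|\Gamma_{v_k}\|^2,\qquad k_0=\lceil C_0d\rceil,
\]
with $C_0$ a large universal constant. Lemmas \ref{step}--\ref{block} are stated and proved in Section~\ref{lemmas}, independently of the theorems.

\subsection{Proof of Theorem \ref{upper}}

By scaling, take $\sigma=1$. Let $(y_k)$ be the scheme \eqref{euler} with exact scores, interpolated by Brownian bridges, and let $Q$ be its law. Let $P$ be the law of \eqref{sde2}.

\paragraph{Step 1: clipped paths do not travel far.}
Doob's inequality gives $P(\sup_{v\le V}|B_v|^2>Vr)\le2^{d/2}e^{-r/4}$. Summing over dyadic $V$ shows that $\Xi_B=\sup_{v\le1}(|B_v|^2-\lambda v)_+$ has mean $\lesssim e^{-3\omega}$. The clipped drift contributes at most $\sum_{j\le k}h_j\sqrt{\lambda/v_j}\le2\sqrt{\lambda v_k}$ to $|y_0-y_k|$. Hence
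\begin{equation}\label{move}
\Xi=\max_k\big(|y_0-y_k|^2-10\lambda v_k\big)_+\quad\text{satisfies}\quad\E\,\Xi\lesssim e^{-3\omega}.
\end{equation}
The same holds for $(\hat y_k)$.

\paragraph{Step 2: a stopping index.}
Down to any level $v\ge v_1$, the law of the unclipped exact-score scheme is equivalent to $P$, since both are equivalent to the law of Brownian motion started from $p_1$. Its density is $L=e^{M-\langle M\rangle/2}$, where
\[
\mathrm dM=\big(s_{v_k}(Y_{v_k})-s_v(Y_v)\big)\cdot\mathrm dW\qquad\text{for }v\in[v_{k-1},v_k].
\]
A subscript $j$ on $L$ or $\langle M\rangle$ refers to level $v_j$. Put $I_k=\E|s_{v_k}(Y_{v_k})|^2\le d/v_k$. The martingale property, and telescoping on dyadic blocks of indices, give
\[
\E_P\langle M\rangle_j\le\sum_{k>j}h_k(I_{k-1}-I_k)\lesssim d/j.
\]
Also, $\|\Gamma-I\|\le\tr\Gamma+\sqrt d$ has $L^4$ norm $\lesssim d$. The Burkholder--Davis--Gundy and Minkowski inequalities therefore give $\|\langle M\rangle_j\|_2\lesssim d^2\sum_{k>j}a_k^2\lesssim d^2/j$.

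Let $T$ be the largest $k\le N$ such that
\[
k\le k_0,\qquad\text{or}\qquad L_k>2,\qquad\text{or}\qquad v_k|s_{v_k}(y_k)|^2>\lambda .
\]
No clipping occurs before index $T$ is reached, so $\mathrm dQ=L_T\dd P$ on the path stopped at $T$. In particular, $Q\le2P$ on the path down to index $k$, on the event $\{T<k\}$.

Put $\chi_j=\min\{d/j,d^4/j^2\}$. If $T\ge j$ and $L_T>2$, the continuous process $L$ hits $2$ by level $v_j$. For the unclipped scheme this has probability at most $2P(\sup M\ge\log2)$. The maximal inequalities in $L^2$ and $L^4$ yield the first bound in
\begin{equation}\label{T}
Q(T\ge j,\,L_T>2)\lesssim\chi_j,\qquad
Q(T\ge j)\lesssim\chi_j+\big(1+\log\tfrac Nj\big)e^{-3(d+\omega)}.
\end{equation}
For the second, note that $\one_{j\le k_0}\lesssim\chi_j$. Moreover, Doob's inequality for $\exp(V|s_v(Y_v)|^2/4)$ shows that the clipping threshold is exceeded on $[V,2V]$ with $P$-probability at most $2^{d/2}e^{-\lambda/8}$.

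Let $\lambda_*=32(d+\log N)\ge\lambda$. The sum $\sum_jh_j\chi_j$ is $\lesssim d\min\{\log N,\log2d\}/N$ for $\beta=1$, and $\lesssim\min\{d/N,d^4\log N/N^2\}$ for $\beta=2$. Use the first entry of each minimum if $\log N\le d$, and the second otherwise. This gives $\lambda_*\sum_jh_j\chi_j\lesssim d^2r_N$. Since $v_T=\sum_jh_j\one_{T\ge j}$,
\begin{equation}\label{vT}
\lambda_*\E[v_T;L_T>2]\lesssim d^2r_N,\qquad \lambda\,\E v_T\lesssim d^2r_N+e^{-\omega}.
\end{equation}

\paragraph{Step 3: labels.}
We construct $x_N,\dots,x_T$ together with the path so that, given the path down to index $k\ge T$, the label $x_k$ has law $\pi_{v_k,y_k}$. Draw $x_N\sim\pi_{1,y_N}$, so that $x_N\sim\mu$.

If $k>T$, obtain $x_{k-1}$ from $(x_k,y_k)$ by the redraw rule of Lemma~\ref{step}. Given the path so far, $x_{k-1}$ then has the $x$-marginal of $\mathsf K(y_k,\mathrm dy')\pi_{v_{k-1},y'}(\mathrm dx)$, where $\mathsf K$ is the Euler kernel. Draw $y_{k-1}$ from the conditional law of $y'$ given $x=x_{k-1}$, and fill in an independent Brownian bridge. This preserves both the law $Q$ and the stated property of the labels. After $T$, continue the path with fresh noise.

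On $\{T<k\}$, the law of $(x_k,y_k)$ is at most twice that of $(X,Y_{v_k})$, so the bounds of Lemma~\ref{step} apply. Define
\[
\Xi_*=(|x_N-y_N|^2-\lambda_*)_++\sum_{k>T}\big(|x_{k-1}-y_k|^2-\lambda_*v_k\big)_+ .
\]
Lemma~\ref{step}(a) gives $\|\rho\|_2\lesssim1$, and $\|(|G|^2-\lambda_*)_+\|_2\lesssim N^{-4}$. By Cauchy--Schwarz, $\E\,\Xi_*\lesssim N^{-3}$. As $v_{k+1}\le4v_k$,
\begin{equation}\label{near}
|x_k-y_0|^2\lesssim\lambda_*v_k+\Xi+\Xi_*\qquad(T\le k\le N).
\end{equation}
Use \eqref{near} on $\{L_T>2\}$. On $\{L_T\le2\}$, the law of $(T,y_T,x_T)$ is at most twice the $P$-law of $(T,Y_{v_T},X)$. There $(|x_T-y_T|^2-\lambda v_T)_+$ has integral at most $2\E\,\Xi_B$. With \eqref{move} and \eqref{vT}, we obtain
\begin{equation}\label{end}
\E|x_T-y_0|^2\lesssim d^2r_N+e^{-\omega}.
\end{equation}

\paragraph{Step 4: movement of the labels.}
Let $m$ range over the numbers $2^ik_0<N$. By Lemma~\ref{step}(d),
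\begin{equation}\label{sum}
\sum_{k>k_0}v_ka_k^2\gamma_k\lesssim d\sum_m v_m/m\lesssim d\,r_N .
\end{equation}

Suppose first that $\log N\le d$, so that $\lambda_*\lesssim d$. Let $S$ be the largest index at which a redraw occurs, with $S=0$ if there is none. Then $x_N=x_S$ if $S>0$, and $x_N=x_T$ otherwise. Lemma~\ref{step}(b) and \eqref{sum} give $\E v_S\lesssim d\,r_N$. From \eqref{near} and \eqref{end},
\begin{equation}\label{exact}
\E|x_N-y_0|^2\lesssim d^2r_N+e^{-\omega}.
\end{equation}

Suppose next that $\log N>d$. Put $J_k=(x_{k-1}-x_k)\one_{k>T}$. Split $\sum_kJ_k$ into a martingale and its compensator, in the filtration that includes the labels. By Lemma~\ref{step}(b,d), \eqref{sum}, and Cauchy--Schwarz on each dyadic block,
\[
\E|x_N-x_T|^2\le2\sum_k\E|J_k|^2+2\Big(\sum_k\big\|\E[|J_k|\mid\text{past}]\big\|_2\Big)^2
\lesssim d^2r_N+d^4\Big(\sum_m\frac{\sqrt{v_m}}m\Big)^2 .
\]
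The last term is $\lesssim d^3/N$ for $\beta=1$, and $\lesssim d^4\log^2N/N^2$ for $\beta=2$. Both are $\lesssim d^2r_N$ because $d<\log N$. So \eqref{exact} holds in this case too.

\paragraph{Step 5: estimated scores.}
Consider the hybrid scheme that uses the exact score until $T$ and the clipped estimate afterwards. Down to index $j-1$, it is within $Q(T\ge j)$ of $Q$ in total variation. Its relative entropy with respect to the learned scheme is at most
\[
\frac12\sum_{k\ge j}h_k\,\E_Q\big[|s_{v_k}-\hat s_{v_k}|^2(y_k);\,T<k\big]\le\sum_{k\ge j}h_k\varepsilon_k^2,
\]
since projection is a contraction and fixes $s_{v_k}(y_k)$ when $T<k$. Let $\eta_j$ be the total variation distance between the laws of $(y_N,\dots,y_{j-1})$ and $(\hat y_N,\dots,\hat y_{j-1})$. Pinsker's inequality gives $\sum_jh_j\eta_j\le\E v_T+\mathcal E$.

One coupling attains all the $\eta_j$ at once. To build it, couple the common part of the two full path laws identically. Among the remainders, couple the common part of the laws with the last coordinate deleted, extending each by its conditional law. Continue with shorter and shorter paths.

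Let $U$ be the least index such that the coupled paths agree at all indices $\ge U$. Then $\E v_U=\sum_jh_j\eta_j$. By \eqref{move} and \eqref{vT},
\[
\E|y_0-\hat y_0|^2\lesssim\lambda\E v_U+e^{-\omega}\lesssim d^2r_N+e^{-\omega}+\lambda\mathcal E.
\]
Together with \eqref{exact}, this proves the theorem.\qed

\subsection{Proof of Theorem \ref{lower}}

Take $\sigma=1$ and keep the preceding notation, with $\omega=\log N$.

\paragraph{Step 1: the target.}
Take $\alpha$ and $F$ from Lemma~\ref{block}. Let $\mu$ be the law of $X=\sum_{i\ge i_0}\theta^iA_i$, with $A_i\sim\alpha$ independent. For $\beta=2$ take $i_0=1$. For $\beta=1$ any $i_0\ge1$ will do, so the support can be placed in any centered ball. For small $\theta$, two points of the support whose digits first differ at $i$ are at distance $\gtrsim\theta^i\sqrt d$.

Let $H_i$ be the function \eqref{H} for the pair $(\theta^{-i}X,F(A_i))$, and let $H$ be the one in Lemma~\ref{block}. The two pairs differ by the independent summand $\sum_{j<i}\theta^{j-i}A_j$, whose values are $\gtrsim\sqrt d/\theta$ apart. At noise variance $t$, this summand can be decoded with error probability at most $2^{d/2}e^{-cd/(\theta^2t)}$.

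By Lemma~\ref{prop}(b), the range $t\ge V\ge1$ contributes $O(d/\sqrt V)$ to the integrals of $|H|t^{1-1/\beta}$ and $|H_i|t^{1-1/\beta}$. Choose a large universal $V$. Then choose a small universal $\theta$ with $\theta^{-2}\ge V$, and apply Lemma~\ref{prop}(d) on $(0,V]$. Lemma~\ref{block} gives
\begin{equation}\label{digit}
\int_0^{\theta^{-2i}}H_i(t)\,t^{1-1/\beta}\dd t\gtrsim d\qquad(i\ge i_0).
\end{equation}

\paragraph{Step 2: a test function.}
For $\beta=1$, let $i_1$ be the largest integer with $\theta^{2i_1}\ge N^{-1/2}$. For $\beta=2$, let $i_1=1$. On the support of $\mu$, define
\[
\Phi(x)=d\sum_{i=i_0}^{i_1}\theta^{2i}F(A_i(x)).
\]
Extend $\Phi$ to $\R^d$ by its value at a nearest point of the support. For $x$ in the support and any $y$, we have $|\Phi(y)-\Phi(x)|\lesssim|y-x|^2$, and the difference vanishes unless $|y-x|\gtrsim\theta^{i_1}$. In particular,
\begin{equation}\label{dual}
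\W_2^2(\Law(y_0),\mu)\gtrsim\E\Phi(y_0)-\E\Phi(x_N).
\end{equation}
By \eqref{T}, $Q(T\ge j)\lesssim_dj^{-2}$. Apply \eqref{near} at $k=T$. For $\beta=1$ it gives
\[
\E|\Phi(y_0)-\Phi(x_T)|\lesssim\E[\lambda v_T;\lambda v_T\ge cN^{-1/2}]+\E(\Xi+\Xi_*)\lesssim_d N^{-3/2}\log^2N.
\]
For $\beta=2$ the left side is $\lesssim\lambda\E v_T+N^{-3}\lesssim_dN^{-2}\log^2N$. Both bounds are $o(r_N)$. They also hold for $\Pi_Ry_0$, which is no farther from $x_T$. It remains to estimate $\E\Phi(x_T)-\E\Phi(x_N)$.

\paragraph{Step 3: the bias of the labels.}
With $\rho$ as in Lemma~\ref{step}, put $\Delta_k(y)=\int(\rho-1)\Phi\dd\pi_{v_k,y}$. Then
\[
\E\Phi(x_T)-\E\Phi(x_N)=\sum_{k>k_0}\E_P\big[L_k\one_{T<k}\,\Delta_k(Y_{v_k})\big].
\]
Both $\rho-1$ and the remainder in Lemma~\ref{step}(c) have posterior mean zero. When integrating against them, we may replace $\Phi(x)$ by $\Phi(x)-\Phi(x')$ for a second replica $x'$. This difference is $O(v_k|\xi-\xi'|^2)$. Thus $\|\Delta_k\|_2\lesssim_dv_kk^{-2}$ and
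\[
\E_P\Delta_k=\frac{d\,h_k^2}2\sum_{i=i_0}^{i_1}\theta^{-2i}H_i(\theta^{-2i}v_k)+O_d(v_kk^{-5/2}).
\]
The variable $L_k\one_{T<k}-1$ lies in $[-1,1]$. Its $L^1(P)$ norm is at most $\E_P|L_k-1|+Q(T\ge k)\lesssim_dk^{-1/2}$, by Pinsker's inequality. Its $L^2$ norm is therefore $\lesssim_dk^{-1/4}$. Removing the factors $L_k\one_{T<k}$ and the remainders costs $O_d(\sum_kv_kk^{-9/4})=o(r_N)$.

For fixed $d$, Lemma~\ref{prop}(a,c) shows that the $H_i$ are equicontinuous on compact subsets of $(0,\infty)$ and bounded by $C_dt^{-2}e^{-c/t}$. Also $h_k=\beta N^{-1}v_k^{1-1/\beta}(1+O(1/k))$, and the mesh of $(\theta^{-2i}v_k)_k$ tends to zero uniformly for $i\le i_1$. Passing from Riemann sums to integrals gives
\[
\E\Phi(x_T)-\E\Phi(x_N)=\frac{\beta d}{2N}\sum_{i=i_0}^{i_1}\theta^{2i(1-1/\beta)}\Big(\int_0^{\theta^{-2i}}H_i(t)t^{1-1/\beta}\dd t+o(1)\Big)+o(r_N),
\]
with $o(1)$ uniform in $i$. For $\beta=1$ there are $\asymp\log N$ terms, and for $\beta=2$ there is one. Now \eqref{digit} and \eqref{dual} finish the proof.\qed

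\subsection{Proof of Theorem \ref{full}}

Here constants may depend on $d,R,\sigma,\tau$. Put $\zeta=\delta_f+1/N_3$, $\varepsilon=\varepsilon_{N_2}+e^{-\omega}$ and $h=1/N_1$. We prove that
\begin{equation}\label{tv1}
\mathrm{TV}(\Law(z_{N_1}),p_{\sigma^2})\lesssim h\log(1/h)+\omega\zeta+\varepsilon .
\end{equation}
Two laws on the ball satisfy $\W_2^2\le4R^2\,\mathrm{TV}$, and $\Pi_R$ does not increase distances to the support of $\mu$. So \eqref{tv1} and Theorem~\ref{upper} imply the result. We may assume $\varepsilon\le1$.

\paragraph{Step 1: the exact drift.}
Let $\kappa=\sigma^{-2}-\tau^{-1}>0$ and $r=\tau(1-t)$. Completing squares gives $f\le\bar f$ and
\[
f_t(z)=\int\exp\Big(\frac{z\cdot x/\sigma^2-\kappa|z|^2/2}{1+\kappa r}\Big)\nu_t(\mathrm dx)
\]
for a finite measure $\nu_t$ on the ball. Hence $\|\nabla^2\log f_t\|\lesssim1$ and $|\nabla\log f(z)|\le(R+|z|)/\sigma^2$. By the choice of $K$, we get $\|\hat g-\nabla\log f\|_{L^2(p_{\sigma^2})}\lesssim\varepsilon$. The process
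\[
D_t=\nabla\log f_t(Z_t)=\E[\nabla\log f(Z_1)\mid Z_t]
\]
is a martingale, and $\|D_t-D_{t_k}\|_2\lesssim\sqrt h$ on $[t_k,t_{k+1}]$.

\paragraph{Step 2: the Monte Carlo drift.}
Evaluate $b_k$ at the true state $Z_{t_k}$. For self-normalized importance sampling with $N_3$ samples, weight $f$ and a test function bounded by one, the bias is at most $12\chi/N_3$ and the mean squared error is at most $4\chi/N_3$. Here $\chi=\E f^2/(\E f)^2$ under the proposal \cite[Theorem 2.1]{Aga}. In our case $\chi\le\bar f/f_{t_k}(Z_{t_k})$, which has mean $\bar f$.

Replacing $f$ by $\hat f$ changes the normalized weights in $\ell^1$ by at most
\[
2\min\Big\{1,\ \frac{\sum_i|\hat f-f|(\tilde z_i)}{\sum_if(\tilde z_i)}\Big\}.
\]
By Chebyshev's inequality, the denominator is below $N_3f_{t_k}(Z_{t_k})/2$ with probability at most $4\bar f/N_3$. Off that event, the ratio has integral at most $2\delta_f$, because $Z_t$ has density $\varphi_{\tau t}f_t$. Since $|\hat g|^2\lesssim\omega$,
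\begin{equation}\label{mc}
\E\big|\E[b_k\mid Z]-D_{t_k}\big|\lesssim\omega\zeta+\varepsilon,\qquad
\E|b_k-D_{t_k}|^2\lesssim\omega\zeta+\varepsilon^2 .
\end{equation}

\paragraph{Step 3: linearizing the likelihood ratio.}
Include the $G_{k,i}$ in the initial $\sigma$-field. The interpolated scheme has density $L=e^{M-\langle M\rangle/2}$ with respect to \eqref{sde1}, where $\mathrm dM=\sqrt\tau(b_k-D_t)\cdot\mathrm dW$. The variable $L-1-\log L$ is nonnegative and has mean $\E\langle M\rangle/2$. Therefore
\[
\E|L-1-M|\le\E\langle M\rangle\lesssim h+\omega\zeta+\varepsilon^2.
\]
For a Borel set $A$, let $u_t(z)=P(Z_1\in A\mid Z_t=z)$ and $V_t=\nabla u_t(Z_t)$. It remains to bound
\[
\E[\one_A(Z_1)M]=\tau\sum_k\int_{t_k}^{t_{k+1}}\E[(b_k-D_t)\cdot V_t]\dd t .
\]
We have $\Cov(Z_1\mid Z_t)=rI+r^2\nabla^2\log f_t=O(r)$. Differentiating the conditional law gives $|\nabla u_t|\lesssim r^{-1/2}$ and $\|\nabla^2u_t\|\lesssim r^{-1}$. By \eqref{mc}, the part $b_k-D_{t_k}$ contributes $O(\omega\zeta+\varepsilon)$.

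The backward equation gives $\mathrm dV_t=-\tau(\nabla^2\log f_t)V_t\dd t+\sqrt\tau\,\nabla^2u_t\dd W_t$. Since $D$ is a martingale,
\[
\big|\E[(D_{t_k}-D_t)\cdot V_t]\big|=\big|\E[(D_{t_k}-D_t)\cdot(V_t-V_{t_k})]\big|\lesssim\min\big\{h/r,\sqrt{h/r}\big\}.
\]
The integral of the right side is $O(h\log(1/h))$. This proves \eqref{tv1}.\qed

\subsection{Proof of Corollary \ref{cor}}

Apply Theorem~\ref{full} with target $\mu_n$. The excess of $\mathcal L_k$ is $\varepsilon_k^2$, so $\varepsilon_N\le1/N$ and $\mathcal E\le\sigma^2/N$. Put $\psi(u)=u/(1+u)$. By Pinsker's inequality, the excess logistic loss is at least $2\int(\psi(e^{\hat r})-\psi(f))^2\varphi_\tau$. As $f\le\bar f$, this gives $\delta_f\le(1+\bar f)^2/N$.

Thus the squared distance from the output law to $\mu_n$ is $O(\log N/N)$. The expected squared distance from $\mu_n$ to $\Law(\Pi_RX)$ is at most $C_dR^2\kappa_n$ \cite[Theorem 1]{FG}. The triangle inequality completes the proof.\qed

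\subsection{Additional Lemmas}\label{lemmas}

Fix $k>k_0$ and write $v=v_k$, $a=a_k$ and $\pi=\pi_{v,y}$. Let $\mathsf K(y,\cdot)=N(y+h_ks_v(y),h_kI)$. Let $\rho(x)$ be the density of $\int\mathsf K(y,\mathrm dy')\pi_{v_{k-1},y'}$ with respect to $\pi$, and put
\[
\ell=\min\{1,(1-\rho)_++a^2\}.
\]
The \emph{redraw rule} keeps $x$ with probability $1-\ell(x)$. Otherwise it draws a new point from $(\rho-1+\ell)\pi/\pi(\ell)$. This rule maps $\pi$ to $\rho\pi$. Let $J$ be the displacement it produces.

\begin{lemma}\label{step}
If $(x,y)$ has the law of $(X,Y_v)$, then:
\begin{itemize}
\item[(a)] $\|\rho-1\|_4\lesssim a^2d^2$;
\item[(b)] $\E\ell\lesssim a^2\gamma_k$, \ $\E|J|^2\lesssim va^2d\gamma_k$, \ and \ $\big\|\E[|J|\mid x,y]\big\|_2^2\lesssim va^4d^3\gamma_k$;
\item[(c)] $\big\|\rho-1-\frac{a^2}2(I-\Gamma):(\xi\xi^\top-\Gamma)\big\|_2\lesssim_da^{5/2}$;
\item[(d)] $\sum_{m<k\le2m}\gamma_k\lesssim dm$ for $m\ge k_0$.
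\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi',\xi''$ come from two further replicas $x',x''$, and let $\E',\E''$ average over them. Let $G,G'$ be independent standard Gaussian vectors, and put
\[
S=|\xi|^2+|\xi'|^2+|\xi''|^2+|G'|^2+\tr\Gamma.
\]
By the Jensen and H\"older inequalities, $\E e^{cS}\le e^d$ for a universal $c>0$. Recall that $a\le2/(C_0d)$. For a universal $A$ and each fixed $p$ and $C$, taking $C_0$ large gives
\begin{equation}\label{tail}
e^{CaS}\lesssim1\ \text{ on }\{S\le Ad\},\qquad \E[S^pe^{CaS};S>Ad]\lesssim e^{-d}.
\end{equation}

Put $b=1-a$ and $\zeta=\sqrt a\,\xi$, and define $\zeta',\zeta''$ likewise. Write the next state as $y+h_ks_v(y)+\sqrt{h_k}\,z$. For the Euler step, $z\sim N(0,I)$. For the true step given $X=x$, the Brownian bridge formula gives $z\sim N(\zeta,bI)$. So the new posterior has density
\[
w_x(z)=\frac{\varphi_b(z-\zeta)}{\E'\varphi_b(z-\zeta')}\le\exp\Big(\frac{z\cdot\zeta+a\tr\Gamma/2}b\Big)
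\]
with respect to $\pi$, where the inequality is Jensen's. Conditionally on $(x,y)$,
\begin{equation}\label{diff}
\rho(x)-1=\E\,w_x(\sqrt b\,G+\sqrt a\,G')-\E\,w_x(\sqrt b\,G+\zeta').
\end{equation}

\emph{Parts (a) and (c).} Let $m_z$ and $C_z$ be the mean and covariance of $\zeta''$ under the weights $w_{x''}(z)$. Then
\[
\nabla^2w_x=b^{-2}w_x\big[(\zeta-m_z)(\zeta-m_z)^\top-C_z\big].
\]
This formula and its derivative show that, in operator norm and for $j=2,3$,
\[
\|\nabla^jw_x(z)\|_{\rm op}\lesssim\E''\big[(|\zeta|+|\zeta''|)^je^{(z\cdot(\zeta+\zeta'')+a\tr\Gamma)/b}\big].
\]
Both perturbations of $\sqrt b\,G$ in \eqref{diff} are centered and independent of $G$, so their first-order Taylor terms vanish. Integrating the remainders over $G$ gives
\begin{equation}\label{two}
|\rho-1|\lesssim a^2\,\E[S^2e^{CaS}\mid x,y].
\end{equation}
With \eqref{tail}, this proves (a).

Now replace the Hessians in the remainders by $\nabla^2w_x(0)$, using the bound for $j=3$. This gives
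\[
\rho-1=\tfrac a2(I-\Gamma):\nabla^2w_x(0)+O_d(a^{5/2})\quad\text{in }L^2.
\]
Since $|w_x(0)-1|\lesssim a(|\xi|^2+\tr\Gamma)e^{a\tr\Gamma}$, we have $\nabla^2w_x(0)=a(\xi\xi^\top-\Gamma)+O_d(a^2)$ in $L^2$. This proves (c).

\emph{Part (b).} We need a sharper bound on one side. Jensen's inequality under $N(\zeta,bI)$, followed by a Gaussian integral, gives
\[
\frac1{\rho(x)}\le\E'\!\int\frac{\varphi_b(z-\zeta)\varphi_b(z-\zeta')}{\varphi_1(z)}\dd z
=(1-a^2)^{-d/2}\,\E'\exp\frac{2\zeta\cdot\zeta'-a(|\zeta|^2+|\zeta'|^2)}{2(1-a^2)}.
\]
Drop the negative terms in the exponent and use $\E'\xi'=0$. It follows that
\[
\ell\lesssim a^2d+a^2\,\E[(\xi\cdot\xi')^2e^{CaS}\mid x,y].
\]
As $\E(\xi\cdot\xi')^2=\E\|\Gamma\|^2$, \eqref{tail} yields
\[
\E\ell\lesssim a^2\gamma_k,\qquad\E\ell^2\lesssim a^4d^2\gamma_k,\qquad\|\ell\|_4\lesssim a^2d^2.
\]
Because $\pi(\ell)\ge a^2$, the new point has density at most $1+|\rho-1|/a^2$ with respect to $\pi$. For both the old and the new point, split according to whether $|\xi|^2\le Ad$. By \eqref{tail} and \eqref{two}, the mean of $|J|^2$ given $(x,y)$ and a redraw is at most $v(4Ad+V)$, for some $V\ge0$ with $\|V\|_2\lesssim e^{-d/2}$. The last two quantities in (b) are thus at most $v\,\E[\ell(4Ad+V)]$ and $v\,\E[\ell^2(4Ad+V)]$. Cauchy--Schwarz on the terms containing $V$ proves (b).

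\emph{Part (d).} With four replicas,
\[
4v^2\,\E\|\Gamma_v\|^2=\E\big((x_1-x_2)\cdot(x_3-x_4)\big)^2.
\]
Their joint density with $y$ is $p_v(y)^{-3}\prod_i\varphi_v(y-x_i)$, relative to $\mu^{\otimes4}\otimes\mathrm dy$. For $u\in[v_{k-1},v]$ we have $p_u\le b^{-d/2}p_v\lesssim p_v$ and $\varphi_v(z)\le e^{a|z|^2/v}\varphi_u(z)$. On $\{\max_i|x_i-y|^2\le Cdv\}$, the density at level $v$ is therefore at most a constant times that at level $u$. For large $C$, the complement contributes $O(1)$ to $\E\|\Gamma_v\|^2$.

Hence $\gamma_k\lesssim d+\E\|\Gamma_u\|^2$ for all such $u$. Integrate over $u$, sum over $k$, and use \eqref{fisher} with $h_k\gtrsim v_m/m$.
\end{proof}

For a pair $(X,F)$ with a mark $F\in[0,1]$, let $u_t(y)=\E[F\mid Y_t=y]$ and define
\begin{equation}\label{H}
H(t)=t^{-2}\,\E\big[F\,(I-\Gamma):(\xi\xi^\top-\Gamma)\big]=-\E\big[\nabla^2\log p_t(Y_t):\nabla^2u_t(Y_t)\big].
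\end{equation}
The two forms agree by differentiation of Bayes' formula. In terms of marked replicas,
\begin{equation}\label{rep}
t^2H(t)=\E\big[F_1\big(|\xi_1|^2-|\xi_2|^2+(\xi_2\cdot\xi_3)^2-(\xi_1\cdot\xi_2)^2\big)\big].
\end{equation}

\begin{lemma}\label{prop}
The function $H$ has the following properties.
\begin{itemize}
\item[(a)] $t^2|H(t)|\lesssim d^2\big(\E\,\Var(F\mid Y_t)\big)^{1/2}$.
\item[(b)] $\int_V^\infty|H|\dd t\lesssim d/V$.
\item[(c)] If the laws of $(Y_{t'},F)$ for two pairs are within $\eta$ in total variation, their values of $H(t)$ differ by $O(d^2(t-t')^{-2}\sqrt\eta)$ for $t>t'$. In particular, for fixed $d$, all functions $H$ are equicontinuous on compact subsets of $(0,\infty)$.
\item[(d)] Let $U$ be discrete, independent of $(X,F,B)$, and decodable from $U+Y_t$ with error probability $\eta$. Adding $U$ to $X$ changes $H(t)$ by $O(d^2t^{-2}\sqrt\eta)$.
\end{itemize}
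\end{lemma}

\begin{proof}
For (a), replace $F$ by $F-u_t(Y_t)$ in \eqref{H} and use Cauchy--Schwarz. For (b), the inequalities $0\preceq\E[F\xi\xi^\top\mid Y_t]\preceq\Gamma$ give $t^2|H|\lesssim d+\E\|\Gamma-I\|^2$, and \eqref{fisher} applies.

Next, replace each posterior mean in \eqref{rep} by a fresh replica. Then $t^2H$ is the mean of $F_1$ times a fixed polynomial in boundedly many vectors $(x_i-y)/\sqrt t$. This polynomial has $L^2$ norm $O(d^2)$ for every pair. A change of $O(\eta)$ in total variation in the law of these variables thus changes $t^2H$ by $O(d^2\sqrt\eta)$.

For (c), the second form of \eqref{H} lets us regard $Y_{t'}$ as the signal and $t-t'$ as the noise variance. Joint laws that are $\eta$-close have posteriors that are $2\eta$-close on average, so the replica laws are $O(\eta)$-close. Equicontinuity follows by comparing $X$ with $X+\sqrt\epsilon\,G$.

For (d), the posteriors given $U+Y_t$ and given $(U+Y_t,U)$ are $2\eta$-close on average. The latter produces the replica differences of the original pair.
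\end{proof}

\begin{lemma}\label{block}
There are universal $c,C,\theta_0>0$ such that the following holds for all $d$ and $0<\theta\le\theta_0$. There is a finitely supported law $\alpha$, whose atoms have norm at most $C\sqrt d$ and mutual distances at least $c\sqrt d$, and a $\{0,1\}$-valued function $F$ on these atoms, for which the pair $(\sum_{i\ge0}\theta^iA_i,\,F(A_0))$, with $A_i\sim\alpha$ independent, satisfies
\[
\int_0^\infty H(t)\,t^{1-1/\beta}\dd t\ge c\,d\qquad(\beta=1,2).
\]
\end{lemma}

\begin{proof}
Steps 1--3 treat all $d$ above a universal $d_0$, uniformly in small $\theta$. Call a quantity \emph{negligible} if it is $O(e^{-d^{c}})$ for some $c>0$.

\emph{Step 1: a random code in a Gaussian background.}
Let $M=\lceil2^{d/2}\rceil$, $\delta=d^{-2/5}$ and $\mathcal I=[1-\delta,1+\delta]$. Draw independent standard Gaussian codewords $c_1,\dots,c_M$. Let $F$ be a fair coin. Let $X_*$ be standard Gaussian if $F=1$, and uniform on the code if $F=0$. Write $H_*$ for the function of this pair. In Steps 1 and 2, expectations also average over the code.

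Put $\iota_t(x,y)=\log(\varphi_t(y-x)/\varphi_{1+t}(y))$. For a standard Gaussian $X$, let $\Lambda_t=\iota_t(X,Y_t)-\log M$. This equals $\frac d2\log\frac{1+1/t}2+O(1)$ plus half the difference of two $\chi^2_d$ variables. Outside an event of negligible probability,
\begin{equation}\label{cross}
\Lambda_{1-\delta}\ge\sqrt d,\qquad \Lambda_{1+\delta/2}\le-\sqrt d,\qquad\Lambda_{1+\delta}\le-\sqrt d.
\end{equation}

Let $w_0$ be the posterior probability of $F=1$, and $w_j$ that of $c_j$. Then $w_j/w_0=e^{\iota_t(c_j,y)}/M$. Put $q=\sum_{j\ge1}w_j^2$ and $q_3=\sum_{j\ge1}w_j^3$. Evaluating the weights at the true signal gives
\[
\E[w_0(1-w_0)]\le\E\min\{1,e^{-\Lambda_t}\},\qquad \E q\le\E\min\{1,e^{\Lambda_t}\}.
\]
So $\E\,\Var(F\mid Y_{1-\delta})$ is negligible. Since $q\le1-w_0$, the quantity $\E[w_0q]$ is negligible at both ends of $\mathcal I$.

For $t\in\mathcal I$ and replicas $x_i$, put $D_i=(x_i-y/(1+t))/\sqrt t$. Averaged over the code, each $D_i$ has law $N(0,I/(1+t))$. Because $p_t\ge\varphi_{1+t}/2$, the averaged law of $(x_1,x_2,y)$ on $\{x_1\ne x_2\}$ is at most twice its counterpart for a standard Gaussian prior. For that prior, $D_1$ and $D_2$ are independent. Hence
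\[
D_1\cdot D_2=\tfrac d{1+t}\one_{x_1=x_2}+O(\sqrt d)\quad\text{in every fixed }L^p.
\]
Center this identity in each replica. With $w(x)$ denoting the posterior mass of the point $x$, we obtain for $i\ne j$
\begin{equation}\label{overlap}
\xi_i\cdot\xi_j=\frac d{1+t}R_{ij}+e_{ij},\qquad R_{ij}=\one_{x_i=x_j}-w(x_i)-w(x_j)+q,\qquad\|e_{ij}\|_p\le C_p\sqrt d .
\end{equation}
Given $y$ and the code, the mean of $R_{12}^2$ is
\[
q-2q_3+q^2\ge\sum_{j\ge1}w_j^2(1-w_j)^2\ge(w_0q)^2.
\]
Given also $F_1=1$, the mean is $q_3-q^2$. By \eqref{fisher}, \eqref{overlap} and Cauchy--Schwarz,
\begin{equation}\label{small}
\int_{\mathcal I}\E R_{12}^2\dd t\lesssim\frac1d,\qquad\int_{\mathcal I}\E[w_0q]\dd t\lesssim\sqrt{\delta/d}=d^{-7/10}.
\end{equation}

\emph{Step 2: the bias in the window $\mathcal I$.}
Insert \eqref{overlap} into \eqref{rep}. The terms $|\xi_i|^2$ and $e_{ij}^2$ contribute $O(\delta d)$ to the integral over $\mathcal I$. By \eqref{small}, the cross terms contribute $O(\sqrt\delta\,d)$, and replacing $1+t$ by $2$ costs $O(\delta d)$. Thus
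\begin{equation}\label{main}
\int_{\mathcal I}t^2\,\E H_*\dd t=\frac{d^2}4\int_{\mathcal I}\E[w_0(q-3q_3+2q^2)]\dd t+o(d).
\end{equation}

Let $\psi=F_1\one_{x_2=x_3}$, so that $\E\psi=\E[w_0q]$. It\^o's formula for the product of three posteriors gives
\[
-\frac{\mathrm d}{\mathrm dt}\E\psi=\frac1t\,\E\Big[\psi\sum_{i<j\le3}\xi_i\cdot\xi_j\Big].
\]
Integrate over $\mathcal I$; the left side is then negligible. On $\{\psi=1\}$ we have $\sum_{i<j}R_{ij}=1-4w(x_2)+3q$. Truncating $e_{ij}$ at $d^{3/5}$, and using \eqref{small} and $p=10$, shows that these errors contribute $o(1)$. Replacing $t(1+t)$ by $2$ costs $O(d\,\delta\,d^{-7/10})=o(1)$. Therefore
\[
\int_{\mathcal I}\E[w_0(q-4q_3+3q^2)]\dd t=o(1/d).
\]
Subtracting $3/4$ of this integral from the one in \eqref{main} leaves a nonnegative integrand:
\begin{equation}\label{pos}
\int_{\mathcal I}t^2\,\E H_*\dd t=\frac{d^2}{16}\int_{\mathcal I}\E[w_0q(1-q)]\dd t+o(d).
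\end{equation}

Condition on the signal being the first codeword. Given $(c_1,Y_t)$, the sum $\sum_{j\ge2}w_j/w_0$ has mean at most one. It is thus at most $2$ with probability at least $1/2$. If also $\Lambda_t\in[0,1]$, then $w_1\ge w_0\ge1/(3+e)$ and $1-q\ge w_0$. So
\[
\E[w_0q(1-q)]\gtrsim P(\Lambda_t\in[0,1]).
\]
As $t$ decreases, $\Lambda_t$ has drift $|D_1|^2/(2t)$ and quadratic variation rate $|D_1|^2/t$, with $x_1=X$. Apply It\^o's formula to a fixed smooth function that rises from $0$ to $1$ on $[0,1]$ and is constant elsewhere. By \eqref{cross},
\[
1-o(1)\lesssim\int_{\mathcal I}\E[|D_1|^2;\Lambda_t\in[0,1]]\dd t\lesssim d\int_{\mathcal I}P(\Lambda_t\in[0,1])\dd t+o(1).
\]
Hence \eqref{pos} is $\gtrsim d$. For every code, $\int_{\mathcal I}|H_*|\lesssim d$ by Lemma~\ref{prop}(b). It follows that
\begin{equation}\label{good}
\int_{\mathcal I}t^2H_*\dd t\gtrsim d
\end{equation}
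on a set of codes whose probability is bounded below.

\emph{Step 3: a finite background and the finer digits.}
Draw a second Gaussian code with $3^d$ words. Let $\alpha$ be the equal mixture of the uniform laws on the two codes, with $F=1$ on the second. The bounds on norms and distances hold with probability $1-o(1)$. This follows from a union bound, Gaussian tails, and $P(|G-G'|\le c\sqrt d)\le(Cc)^d$.

We use the soft covering bound. For $m$ independent Gaussian codewords and any $z>0$, the expected total variation distance between their empirical law convolved with $\varphi_t$ and $\varphi_{1+t}$ is at most
\[
P\big(\iota_t(X,Y_t)>\log m-z\big)+e^{-z/2}.
\]
Indeed, truncate each likelihood ratio $e^{\iota_t}$ at $me^{-z}$. The average of the truncated ratios has variance at most $e^{-z}$, and the remainder is bounded through its mean. The bound is negligible for the first code at $t=1+\delta/2$, by \eqref{cross}. It is negligible for the second code at $t=1/4$, because $3>\sqrt5$.

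By Markov's inequality, we can fix codes that satisfy the geometric bounds and \eqref{good}, and for which these two distances and $\E\,\Var(F\mid Y_{1-\delta})$ are negligible. The conditional variance is on average increasing in $t$, so $H_*$ is negligible on $[1/2,1-\delta]$ by Lemma~\ref{prop}(a). For $t\ge1+\delta$, apply Lemma~\ref{prop}(c) against a Gaussian signal with an independent mark, whose $H$ vanishes. This shows that $t^2H_*$ is uniformly negligible there.

Let $\vartheta=\theta^2/(1-\theta^2)$, with $\theta\le1/4$. In $\sum_i\theta^iA_i+G/2$, replace the digits $A_i$, $i\ge1$, one at a time by standard Gaussian vectors. By soft covering, each replacement has negligible cost in total variation. For $i>d$ use instead the bound $O(\sqrt d\,\theta^i)$. Finally replace the second code in $A_0$ by a Gaussian. The law of $(Y_{1/4},F)$ is thus negligibly far from that of $(X_*+\sqrt{1/4+\vartheta}\,G,F)$.

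By Lemma~\ref{prop}(c), $t^2|H(t)-H_*(t+\vartheta)|$ is uniformly negligible for $t\ge1/2$. For $t\le1/2$, the quantity $\E\,\Var(F\mid Y_t)$ is negligible by the same comparison and monotonicity. It is also at most $2^{d/2}e^{-cd/t}$ for small $\theta$, because the atoms are separated. So this range contributes negligibly, by Lemma~\ref{prop}(a). Altogether,
\[
\int_0^\infty H(t)t^{1-1/\beta}\dd t=(1-\vartheta)^{1-1/\beta}\int_{\mathcal I}t^2H_*\dd t+o(d)\gtrsim d.
\]

\emph{Step 4: dimensions $d\le d_0$.}
Let $\alpha$ give mass $2/3$ to $0$ and $1/3$ to a unit vector, and let $F$ indicate the latter. By Lemma~\ref{prop}(a,c) and dominated convergence as $\theta\to0$, it suffices to show that the integral is positive at $\theta=0$.

Put $s=1/t$. The posterior probability $w$ of $F=1$ solves $\mathrm dw=w(1-w)\dd W_s$ and starts at $1/3$. Let $g(w)=w(1-w)(1-2w)$ and $m(s)=\E g(w_s)$. It\^o's formula gives $m'=-3\,\E[w(1-w)g(w)]$. By \eqref{H},
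\[
t^2H=s\,\E\big[(1-sw(1-w))g(w)\big]=sm+s^2m'/3.
\]
The function $m$ decays exponentially, since $|g(w)|\le w(1-w)$. Integration by parts gives
\[
\int_0^\infty H(t)t^{1-1/\beta}\dd t=\frac{2-1/\beta}3\int_0^\infty s^{1/\beta}m(s)\dd s.
\]
By symmetry, paths that have reached $1/2$ contribute zero to $m$. On all other paths $g(w_s)>0$. Thus $m\ge0$ and $m(0)>0$, so the integral is positive.
\end{proof}

\end{document}
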